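# Failure Sets and Uncomputable Sweep Thresholds of a Parametric Multi-Convex Splitting Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real-time splitting scheme of Hours and Jones performs $M$ proximal Gauss–Seidel sweeps and one multiplier update per sample, and its tracking guarantee applies when $M$ is large. Two limits to improving this guarantee are proven, for any fixed rational penalty and proximal weight, on strongly regular convex quadratic programs. First, every finite set of positive integers is exactly the set of locally unstable sweep counts of some strongly convex program with three blocks. Second, let the number of blocks be unrestricted and allow weakly active bounds. Then, for each $K$, no algorithm distinguishes programs on which every $M$ is stable from programs on which exactly $M=K$ is unstable. Consequently, every algorithm that computes a safe sweep threshold returns arbitrarily large values on programs for which all sweep counts are safe.

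## I. Introduction

In real-time NMPC, the number of optimiser iterations per sample must be fixed in advance. Building on Zavala and Anitescu [3], Hours and Jones [1], [2] analysed an augmented Lagrangian scheme that makes $M$ sweeps over the primal blocks and then updates the multiplier once. Their contraction estimate improves monotonically with $M$. For a suitable penalty, it certifies every $M$ beyond a threshold. Sufficient iteration counts for related schemes are given in [4], [5]. Since each sweep costs computation and communication, one would like to know whether stability really is monotone in $M$, and how closely a certificate can approach the true threshold.

The closest negative results concern $M=1$, which is multi-block ADMM. Chen, He, Ye and Yuan [6] showed that it can diverge with three blocks, and Xu and Wang [7] found periodic orbits when the third block is a slack variable. These examples are consistent with the view that instability comes from making too few sweeps. In another direction, global stability is undecidable for saturated linear systems [9], for linear plants under ReLU control [10] and for linear MPC [11]. In the last two results the plant is part of the input, and truncation of the optimiser plays no role.

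In this paper both questions are answered for the optimiser alone, near the solution of a convex quadratic program. The penalty and the proximal weight are arbitrary but fixed.

- The sets of sweep counts at which the scheme fails are exactly the finite sets, and three blocks suffice to produce any of them (Lemma 4 and Theorem 1). For instance, the scheme can be stable for every $M$ except $M=1000$.
- An upper bound on the threshold is computable. However, with arbitrarily many blocks and weakly active bounds, no algorithm distinguishes threshold $1$ from threshold $K+1$, however large $K$ is (Theorem 2 and Corollary 1).

The main idea is to measure time in sweeps. The sweeps then act as a time-invariant filter, and the multiplier update acts as a sampler of period $M$. A suitable polynomial in the sampler and the delay vanishes identically unless $M=K$. Placed in series with an amplifier, it closes a feedback loop for that one sweep count only.

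Sections II and III fix the setting. Section IV develops the filter description. Failure sets are treated in Section V and computability in Section VI.

## II. Background definitions

The componentwise positive part is denoted by $(\cdot)_+$ and the vector of ones by $\mathbf 1$. The delay acts on sequences by $(qv)_t=v_{t-1}$. A rational matrix function of $q$ is *stable* if it has no pole in $|q|\le1$. Its norm is its operator norm on $\ell_2$, which equals its largest spectral norm on $|q|=1$.

**Lemma 1 (Homogeneous maps).** *Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz and positively homogeneous, with all orbits tending to zero. There are $c>0$ and $\beta\in(0,1)$ such that every sequence satisfies*
$$\|x_k\|\le c\beta^k\|x_0\|+c\sum_{j<k}\beta^{k-1-j}\|x_{j+1}-F(x_j)\|.$$

*Proof.* By compactness of the unit sphere, every orbit halves its norm within a uniformly bounded time. Repeating this gives $k_1$ with $\|F^{k_1}(x)\|\le\|x\|/2$ for all $x$. Now use the Lipschitz property to compare the sequence with an orbit on successive windows of length $k_1$. ∎

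**Lemma 2 ([9]).** *Let $\mathrm{sat}_t$ clip each component to $[-t,t]$. Given a rational matrix $V$, it is undecidable whether the origin is globally asymptotically stable for $x^+=\mathrm{sat}_1(Vx)$.*

**Lemma 3 (Bounded real lemma [12]).** *Let $S_{11}+qS_{12}(I-qS_{22})^{-1}S_{21}$ be a minimal realisation of a stable function of norm less than one. Then, with $S=(S_{ij})$, there is $X\succ0$ such that $S^\top\mathrm{diag}(I,X)S\prec\mathrm{diag}(I,X)$.*

## III. Tracking parametric quadratic programs

### A. Problem formulation

The programs considered are
$$\text{minimise }\tfrac12z^\top Hz\quad\text{s.t.}\quad Az=s_k,\quad z_i\in\mathcal Z_i,\ \ i=1,\dots,P, \tag{1}$$
with rational $H$ and $A$. Each block is either *two-sided*, with $\mathcal Z_i=[-1,1]^{n_i}$, or *one-sided*, with $\mathcal Z_i=[0,1]^{n_i}$. All programs below satisfy the following assumption.

**Assumption 1.** $H\succeq0$ and $H+A^\top A\succ0$. The columns of $A$ in the two-sided blocks have full row rank. The solution $w^*(s)=(z^*(s),\mu^*(s))$ of $Hz+A^\top\mu=0$, $Az=s$ vanishes on the one-sided blocks.

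The parameter ranges over a ball about the origin on which $\|z^*(s)\|_\infty\le1/2$. Then $w^*(s)$ is the unique KKT point.

**Remark 1.** These are well-behaved instances of the class in [1]. Linear independence of the active constraints and the strong second-order condition hold, so the KKT points are strongly regular [13]. The parameter enters linearly, and the augmented Lagrangian is a strongly convex quadratic.

### B. The scheme and its threshold

Fix rational numbers $\rho>0$ and $\alpha\ge0$, and let
$$L_\rho(z,\mu,s)=\tfrac12z^\top Hz+\mu^\top(Az-s)+\tfrac\rho2\|Az-s\|^2.$$
A *sweep* replaces $z_1,\dots,z_P$ in turn by the minimiser over $\mathcal Z_i$ of $L_\rho+\frac\alpha2\|z_i-z_i^{\rm old}\|^2$. Algorithm 1 of [1] obtains $\bar z_{k+1}$ from $\bar z_k$ by $M$ sweeps on $L_\rho(\cdot,\bar\mu_k,s_{k+1})$, and sets
$$\bar\mu_{k+1}=\bar\mu_k+\rho(A\bar z_{k+1}-s_{k+1}).$$
Dividing $H$, $\mu$ and $\alpha$ by $\rho$, we take $\rho=1$ in all proofs. The tracking error is $e_k=(\bar z_k,\bar\mu_k)-w^*(s_k)$.

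**Definition 1.** The count $M$ is *stabilising* if there are $c>0$ and $\beta\in(0,1)$ such that
$$\|e_k\|\le c\beta^k\|e_0\|+c\sum_{j<k}\beta^{k-1-j}\|s_{j+1}-s_j\| \tag{2}$$
whenever $\|e_0\|$ and $\sup_j\|s_{j+1}-s_j\|$ are small enough. It is *destabilising* if, for a constant parameter, arbitrarily small initial errors can leave a fixed ball. The *threshold* $M^\star$ is the least positive integer from which on all counts are stabilising.

A contraction estimate of the form in [1], in any norm and with error coefficient below one, implies (2).

Let $F_M$ be one step of the scheme for $s=0$, with the bounds $\pm1$ removed. It is continuous, piecewise linear and positively homogeneous. For small errors and increments those bounds are never reached, so
$$e_{k+1}=F_M\big(e_k-w^*(s_{k+1}-s_k)\big). \tag{3}$$
By Lemma 1, $M$ is stabilising if all orbits of $F_M$ tend to zero. By homogeneity, it is destabilising if some orbit is unbounded. The bounds $\pm1$ are therefore omitted from now on.

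For this class, the guarantee of [1] takes the following form.

**Lemma 4.** *The threshold is finite, and an upper bound on it can be computed from the data.*

*Proof.* Put $\hat H=H+A^\top A$, $\lambda=\lambda_{\min}(\hat H)$ and $c=\|\hat H\|_F+\alpha$. A sweep from a feasible $z$ to $z^+$ decreases $L_1$ by at least $\frac\lambda2\|z^+-z\|^2$. The block optimality conditions and strong convexity bound the remaining optimality gap by $\frac{c^2}{2\lambda}\|z^+-z\|^2$. Hence
$$\|F_M(e)-F_\infty(e)\|\le C\beta^M\|e\|$$
with computable $C$ and $\beta<1$, where $F_\infty$ is the exact method of multipliers.

All orbits of $F_\infty$ tend to zero [14], so $\|F_\infty^k(e)\|\le\|e\|/2$ for some $k$ and all $e$. Such a $k$ can be found by search, because $F_\infty$ is rational and piecewise linear. Then $\|F_M^k(e)\|\le\frac34\|e\|$ for all $M$ beyond a computable bound. ∎

## IV. Theoretical tools

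### A. Sweeps as linear filters

**Definition 2.** Let $H_0\succeq0$, and let $B$ map $\ker H_0$ bijectively onto $\mathbb R^n$. The pair $(B,H_0)$ *realises* the matrix $S$ if the following holds for every $b$. A sweep on $\frac12x^\top H_0x+\frac12\|Bx+b\|^2$ that starts in $\ker H_0$ ends in $\ker H_0$, and multiplies the residual $r=Bx+b$ by $S$.

From a general starting point, such a sweep acts linearly on $r$ and $r'=H_0x$. It therefore has the form
$$(r,r')\mapsto(Sr+S'r',\ S''r'). \tag{4}$$
This map is Schur stable, since $H_0+B^\top B\succ0$. In particular, $r'$ decays exponentially, however $b$ is changed between sweeps.

**Lemma 5 (Three blocks).** *Let $\alpha=0$, and let $\Gamma$ be diagonal with entries in $(0,1)$. Then $S$ can be realised with three blocks if*
$$\big\|(I-\Gamma)^{-1/2}(S-\Gamma^2)(I-\Gamma)^{-1/2}\Gamma^{-1}\big\|<1. \tag{5}$$

*Proof.* Take $B=(I-\Gamma,\ \Gamma-S,\ 0)$. Let $x^\top H_0x$ be the quadratic form in $(x_1-x_2,\,x_2-x_3)$ with matrix
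$$X=\begin{pmatrix}\Gamma-\Gamma^2&\Gamma^2-\Gamma S\\ \Gamma^2-S^\top\Gamma&\Gamma^2-S^\top S\end{pmatrix}.$$
The Schur complement of $X_{11}$ is $\Gamma^2(I-\Gamma)-(S-\Gamma^2)^\top(I-\Gamma)^{-1}(S-\Gamma^2)$, so $X\succ0$ by (5). Thus $\ker H_0=\{x_1=x_2=x_3\}$. On this kernel $B$ acts as $I-S$, which is invertible because $S^\top S\prec\Gamma^2$.

Start in the kernel and move each block in turn by $-r$. Just after its move, the gradient in that block is, respectively,
$$(I-\Gamma)\Gamma r-X_{11}r,\qquad(\Gamma-S)^\top Sr+X_{12}r-X_{22}r,\qquad0.$$
All three vanish. These moves are therefore the sweep, and the final residual is $Sr$. ∎

The next proof turns a vector slowly by many projections, a classical device also used in [15].

**Lemma 6 (Many blocks).** *For the given $\alpha$, a rational realisation of any invertible rational $S$ with $\|S\|<1$ can be computed.*

*Proof.* Choose a rational $\gamma\in(0,1)$ with $\gamma^2>\|S\|$, and $l$ with $\cos^l(\pi/2l)>\gamma$. The points
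$$(\lambda_j,\lambda_j')=\gamma^{j/l}\big(\cos\tfrac{j\pi}{2l},\sin\tfrac{j\pi}{2l}\big),\qquad0\le j\le l,$$
have strictly decreasing $\lambda_j$ and satisfy $(\lambda_{j-1}-\lambda_j)\lambda_j+(\lambda'_{j-1}-\lambda'_j)\lambda'_j>0$. Move the interior points to nearby rational ones.

For a small rational $\varepsilon>0$, set $V=(S+\alpha\varepsilon^2S^{-\top})/\gamma^2$, $P=2l+1$ and
$$R_j=\binom{\lambda_jI}{\lambda'_jI},\qquad R_{l+j}=\gamma\binom{\lambda'_jV}{\lambda_jI}\quad(0\le j\le l),\qquad R_P=\binom S0 .$$
Let $X_i=(R_{i-1}-R_i)^\top R_i-\alpha\varepsilon^2I$. Then $X_P=0$. For $i<P$, the matrix $X_i$ is symmetric. It is positive definite at $\varepsilon=0$, by the inequalities above and $0\prec V^\top V\prec I$, and hence also for small $\varepsilon$. Define
$$\binom{B}{B'}x=\frac1\varepsilon\sum_{i}(R_{i-1}-R_i)x_i,\qquad x^\top H_0x=\|B'x\|^2+\frac1{\varepsilon^2}\sum_{i<P}(x_i-x_{i+1})^\top X_i(x_i-x_{i+1}).$$
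The kernel of $H_0$ is $\{x_1=\dots=x_P\}$, on which $B$ acts as $(I-S)/\varepsilon$.

Start in the kernel and move each block in turn by $-\varepsilon r$. After the $i$-th move, $(Bx+b,B'x)=R_ir$. The gradient in block $i$, proximal term included, is then
$$\varepsilon^{-1}\big[(R_{i-1}-R_i)^\top R_i-X_i-\alpha\varepsilon^2I\big]r=0.$$
So these moves are the sweep. ∎

### B. The multiplier update as a sampler

Given a realisation of $S$, divide the coordinates of the residual into three groups, labelled $y$, $c$ (constraint) and $o$ (other). Consider the program
$$\text{minimise }\tfrac12x^\top H_0x+\tfrac12\|B_yx+y\|^2+\tfrac12\|B_ox\|^2+\psi(y)\quad\text{s.t.}\quad B_cx=s. \tag{6}$$
Here $\psi$ is a positive definite quadratic form. The blocks of $x$ are two-sided. Those of $y$, if any, are one-sided and are updated last. Assumption 1 holds: the solution has $y=0$, $\mu=0$, $x\in\ker H_0$ and $Bx=(0,s,0)$.

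**Remark 2.** On (6), the exact method of multipliers finds $\mu^*$ in one step. The instabilities below are thus not caused by too small a penalty.

Number the sweeps $t=1,2,\dots$ across samples. Let
$$r_t=(B_yx+y,\ B_cx-s+\mu,\ B_ox),$$
evaluated just after the $x$-blocks of sweep $t$, and let $y_t$ be the value of $y$ after that sweep. The multiplier update reads $\bar\mu_k=r^c_{kM}$.

Let $\Pi$ set a sequence to zero outside the multiples of $M$, and define
$$D=(1-q^M)\Pi,\qquad T=I+D.$$
Let $\sigma_{kM}=s_{k+1}-s_k$, with $\sigma_t=0$ at other times. By (4),
$$r=qS(r+u)+\text{transient},\qquad u=\big((1-q)y,\ Dr^c-\sigma,\ 0\big). \tag{7}$$
Here $r$ and $y$ are extended by zero to $t\le0$. The transient accounts for $r'$ and the initial values. It decays exponentially and vanishes if $e_0=0$. For an eventually constant parameter, $e_k\to0$ if $(r_t,y_t)\to0$, and $e_k$ is unbounded if $(r_t,y_t)$ is.

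Fix $K\ge1$, write $Q=q^K$, and define the *selector*
$$\Sigma=Dq^KD\prod_{j=1}^{K-1}\Big[\big(q^KDq^K-q^jDq^{2K-j}\big)D\Big]. \tag{8}$$

**Lemma 7 (Selector).** *If $M\ne K$, then $\Sigma=0$. If $M=K$, then $\Sigma=Q^{2K-1}(1-Q)^{2K}\Pi$.*

*Proof.* The operator $D$ commutes with $q^j$ when $M\mid j$, and $Dq^jD=0$ otherwise. If $M\nmid K$, the leading factor vanishes. If $M$ is a proper divisor of $K$, the factor $j=M$ vanishes. If $M=K$, each term $q^jDq^{2K-j}$ is annihilated by the $D$ on its left, and the remaining factors commute. ∎

Substituting $D=T-I$ writes $\Sigma$ as a signed sum of *words*
$$q^{\tau-\tau_l}\,T\cdots T\,q^{\tau_2-\tau_1}\,T\,q^{\tau_1},\qquad0\le\tau_1<\dots<\tau_l\le\tau, \tag{9}$$
with $\tau=K(2K-1)$. The list of words and their number $n_K$ depend only on $K$. The signs sum to zero, as one sees by putting $T=I$.

## V. Failure sets of three-block programs

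The amplifier in this section uses the exponential growth of resolvents of non-normal Toeplitz matrices [16].

**Lemma 8.** *Let $\alpha=0$. For every $K$ there is a three-block program (6), with real data and without $y$, such that $F_M$ has spectral radius greater than one for $M=K$ and less than one for $M\ne K$.*

*Proof. The amplifier.* Let $g=1-\eta$ and $\varphi(\zeta)=g^2+\frac12g(1-g)\zeta$. Consider the equation
$$Q_0(2-Q_0)\,\varphi(\mathrm i/2)^K=1 .$$
As $\eta\downarrow0$, it reads $(1-Q_0)^2=-K(2-\mathrm i/4)\eta+O(\eta^2)$. The coefficient of $\eta$ is not real, so it has a square root with positive real part. For small $\eta$ there is thus a solution with $0<|Q_0|<1$. Fix such $\eta$ and $Q_0$.

For every $M$, the roots of
$$\lambda^2=g^{2M}(2\lambda-1) \tag{10}$$
have modulus $g^M<1$. Hence $1-Q_0(2-Q_0)\varphi(\zeta)^K$ is nonzero at $\zeta=0$. It vanishes at $\zeta=\mathrm i/2$, so the Taylor coefficients of its reciprocal are unbounded.

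Let $S_n$ be $\varphi$ evaluated at the $n\times n$ lower shift matrix. Let $\gamma_n$ be the $(n,1)$ entry of $(I-Q_0(2-Q_0)S_n^K)^{-1}$. This is the Taylor coefficient of order $n-1$, so $\sup_n|\gamma_n|=\infty$.

*The loop.* Take $n$ constraint coordinates $v$ on which $S$ acts as $S_n$. Each word of $q^K\Sigma q^K$ has total delay $\tau'=K(2K+1)$. For each word, add to the graph of $S$ a directed path of $\tau'$ edges from the last coordinate of $v$ to the first, through new coordinates. A new coordinate belongs to group $c$ where the word has a factor $T$, and to group $o$ otherwise.

All edges have weight $\varepsilon$, except that the last has weight $\pm\kappa\varepsilon$, according to the sign of the word. Here $\kappa\in\mathbb C$ and $|\kappa|\le1$. Each complex coordinate stands for two real ones.

Let $\Gamma$ equal $g$ on $v$ and $1/3$ elsewhere. At $\varepsilon=0$, the left side of (5) is at most $1/2$. So (5) holds for some $\varepsilon>0$ independent of $n$ and $\kappa$, and Lemma 5 gives a three-block program. For a constant parameter, and up to a transient, (7) reduces to
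$$v=qS_nTv+\kappa\varepsilon^{\tau'}E_{1n}\,q^K\Sigma q^K\,Tv, \tag{11}$$
where $E_{1n}$ is the matrix unit. The path coordinates are finite linear combinations of past values of $v$.

*The case $M\ne K$.* By Lemma 7, up to a transient,
$$v_{(k+1)M}=S_n^M\big(2v_{kM}-v_{(k-1)M}\big).$$
The characteristic roots are those of (10), so all orbits tend to zero.

*The case $M=K$.* On the multiples of $K$, equation (11) becomes
$$v=Q(2-Q)S_n^Kv+\kappa\varepsilon^{\tau'}Q^{2K+1}(1-Q)^{2K}(2-Q)E_{1n}v .$$
It has a nonzero solution $v_{kK}=Q_0^{-k}v_0$ provided that
$$\kappa\,\varepsilon^{\tau'}Q_0^{2K+1}(1-Q_0)^{2K}(2-Q_0)\,\gamma_n=1 .$$
For a suitable $n$, this holds with $|\kappa|\le1$. The solution is an orbit of the scheme, since $x\in\ker H_0$ and $\mu$ can be chosen to give any initial residual and multiplier. It grows exponentially. ∎

**Theorem 1 (Failure sets).** *Fix rational $\rho>0$ and $\alpha\ge0$, and a finite set $\mathcal M$ of positive integers. There is a program (1) with $H\succ0$ and three two-sided blocks for which every $M\in\mathcal M$ is destabilising and every other $M$ is stabilising. This persists under small perturbations of $H$, $A$, $\rho$ and $\alpha$.*

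*Proof.* Take the blockwise direct sum of the programs of Lemma 8 over $K\in\mathcal M$. If $\mathcal M$ is empty, use one such program with $\kappa=0$. This gives the required pattern for $\alpha=0$.

The bound in the proof of Lemma 4 can be taken uniform on a neighbourhood of the data. For each of the finitely many smaller $M$, the spectral radius is continuous in the data and differs from one. The pattern therefore persists nearby. In particular, one may take $H\succ0$, rational data and any small $\alpha$.

Finally, replacing $(H,A)$ by $(\lambda^2H,\lambda A)$ is equivalent, after rescaling $z$, to dividing $\alpha$ by $\lambda^2$. A large rational $\lambda$ accommodates the prescribed $\alpha$. ∎

**Remark 3.** Two blocks would not suffice, because two-block proximal ADMM converges for convex programs with quadratic coupling [8].

## VI. Uncomputability of the threshold

The linear loop of Section V is now replaced by an arbitrary rectifier network. The embedding must be exact, so the proximal term can no longer be treated as a perturbation.

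### A. An undecidable growth problem

Call a square matrix $W$ *decaying* if all orbits of $v\mapsto(Wv)_+$ tend to zero, and *growing* if some orbit is unbounded.

**Lemma 9.** *No algorithm distinguishes decaying from growing rational matrices.*

*Proof.* In Lemma 2 one may assume that $V$ is Schur stable, as this condition is necessary and decidable. Compute rationals $g>1$, with $gV$ Schur stable, and $c\ge\sup_i\|V^i\|_\infty$. Define
$$\Psi(x,t)=\big(\mathrm{sat}_{|t|}(Vx),\ \min\{|t|,c\|x\|_\infty\}\big).$$
Along an orbit, $|t_k|=|t_0|$ up to the first index $j$ with $c\|x_j\|_\infty<|t_0|$. From then on no clipping occurs, because $\|Vx_k\|_\infty\le c\|x_i\|_\infty$ for $j\le i\le k$. So the orbit $g^k(x_k,t_k)$ of $g\Psi$ tends to zero if $j$ exists or $t_0=0$, and is unbounded otherwise. The index $j$ exists for all $x_0$ and all $t_0\ne0$ exactly when the saturated system is globally asymptotically stable.

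Write $g\Psi=V_l\circ(\cdot)_+\circ\dots\circ V_1\circ(\cdot)_+\circ V_0$ with rational matrices $V_i$. Let $W$ be block-cyclic with blocks $V_1,\dots,V_{l-1},V_0V_l$. Then $v\mapsto(Wv)_+$ runs $l$ interleaved copies of $g\Psi$. Hence $W$ is decaying in the stable case and growing otherwise. ∎

### B. Simulation by isolated pulses

The selector blocks constant signals, and the amplifier will introduce a long delay. The state of the network is therefore carried by one pulse every $N$ sweeps. Auxiliary variables $h$ suppress all other activity. In this subsection, $|\cdot|$ denotes the maximum norm and its induced norm.

Let $W$ have size $n_W$, and put $\nu=2(n_W+1)$. For $a\in\mathbb R^\nu$ with first $n_W$ entries $a'$, define
$$\tilde Wa=\binom{Wa'}{\frac12\mathbf 1^\top a},\qquad J=\binom I{-I},\qquad\Phi(a)=(J\tilde Wa)_+ .$$
Under $\Phi$, the part $a'$ follows $v\mapsto(Wv)_+$. If $W$ is decaying, all orbits of $\Phi$ tend to zero.

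For $0<\theta\le1/32$, put $U=J(\tilde W-\theta J^\top)$ and $L=|\tilde W|+1$. Then $|U|\le L$, and $|(Ua)_+|\ge\frac38|a|$ for $a\ge0$.

Let
$$p(q)=(1-q)(1-Q)^{2K+5}=\sum_{j=0}^dp_jq^j,\qquad\bar p=\sum_j|p_j|,\qquad\Lambda=4\bar p(L+1),$$
with $p_j=0$ for other $j$. The polynomial $p$ is palindromic, and $p_0=p_d=1$. For an integer $m\ge2d$, set $N=2m+1$ and
$$b_\tau=\sum_jp_ja_{\tau+j},\qquad\Delta_\tau=\max_{d-m\le j\le m}|b_{\tau-j}-p_jb_\tau| .$$
Let $\omega_\tau\in\mathbb R^{n_h}$, with $n_h=2\nu(2m-d+1)$, list the numbers
$$\pm\Lambda(b_{\tau-j}-p_jb_\tau)_i-\nu^{-1}\mathbf 1^\top b_\tau,\qquad d-m\le j\le m,\quad1\le i\le\nu .$$
These quantities depend only on $a_{\tau-m},\dots,a_{\tau+m}$.

With $\ell(q)=\alpha q+(q-\theta q^{N-1})/(1-\theta q^N)$, consider the following recursion for $t\ge1$, with zero past and input $\xi$:
$$\begin{aligned}h&=\Big(\theta\ell h-\frac{\theta^2}{n_h^2}\mathbf 1\mathbf 1^\top qa+\frac{q^N}{1-\theta q^{2N}}\,\omega+\xi^h\Big)_+,\\ a&=\Big(\theta\ell a-\mathbf 1\mathbf 1^\top h+\frac{q^N}{1-\theta q^N}\,Ub+\xi^a\Big)_+ .\end{aligned} \tag{12}$$

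**Lemma 10 (Pulse simulation).** *From $W$, $K$ and $\alpha$ one can compute $\theta_0>0$ such that the following holds for all $\theta\le\theta_0$ and all $m\ge2d$.*

*(a) If $W$ is decaying, then $\xi\in\ell_2$ implies $(h,a)\in\ell_2$.*

*(b) If $W$ is growing, then some $\xi$ supported in $[1,m+1]$ makes $a$ unbounded.*

*Proof.* All implied constants are computable from $W$, $K$ and $\alpha$. They do not depend on $m$ or $\theta$.

*Step 1: separation.* For $0<|\tau-\tau'|\le m$,
$$\max\{|b_\tau|,|b_{\tau'}|\}\le\bar p\,(\Delta_\tau+\Delta_{\tau'}). \tag{13}$$
To see this, let $\tau'=\tau+i$ with $i>0$. If $i\le m-d$, then $|b_{\tau'}|\le\Delta_\tau$. Otherwise $i>d$, so $|b_{\tau'-d}|\le\Delta_\tau$ and $|b_{\tau'-d}-b_{\tau'}|\le\Delta_{\tau'}$. In both cases $|b_{\tau'}|\le\Delta_\tau+\Delta_{\tau'}$. Moreover, $|b_\tau|\le|p_i||b_{\tau'}|+\Delta_{\tau'}$, which proves (13).

Call $\tau$ *matched* if $2\bar p\Delta_\tau\le|b_\tau|$, and put $\chi_\tau=(L+1)|b_\tau|-\Lambda\Delta_\tau$. If $\tau$ is not matched, then $\chi_\tau\le0$. If it is matched, (13) gives $\Delta_\tau\le\Delta_{\tau'}$, and then $|b_\tau|,|b_{\tau'}|\le2\bar p\Delta_{\tau'}$. Hence
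$$\chi_{\tau'}\le-|b_\tau|\qquad\text{if $\tau$ is matched and }0<|\tau'-\tau|\le m. \tag{14}$$

*Step 2: small terms.* Suppose first that $|\xi_t|\le\theta C_04^{-t/N}$ for some $C_0\ge0$. Set
$$\Omega_t=\max\Big\{C_04^{-t/N},\ \max_{t'<t}4^{-(t-t')/N}|a_{t'}|\Big\}.$$
For $j\ge1$, both $|a_{t-j}|$ and $\Omega_{t-j}$ are at most $4^{j/N}\Omega_t$. Thus $b_{t-N}$ and $\omega_{t-N}$ are $O(\Omega_t)$.

Also, $\sum_j|\ell_j|4^{j/N}=O(1)$ and $\sum_{i\ge1}(16\theta)^i=O(\theta)$. For small $\theta$, induction gives $h_t=O(\Omega_t)$. It follows that
$$h_{\tau+N}=(\omega_\tau+\epsilon)_+,\qquad a_{\tau+N}=(Ub_\tau-\mathbf 1\mathbf 1^\top h_{\tau+N}+\epsilon')_+, \tag{15}$$
where $|\epsilon|,|\epsilon'|\le\delta\Omega_{\tau+N}$ and $\delta=O(\theta)$. The largest entry of $\omega_\tau$ is at least $\Lambda\Delta_\tau-|b_\tau|$. Therefore
$$|a_{\tau+N}|\le(\chi_\tau+2\delta\Omega_{\tau+N})_+ . \tag{16}$$

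*Step 3: locking.* Call $t$ a *record* if $a_t\ne0$ and $|a_t|\ge\Omega_t$. Call a record *clean* if $|a_{t'}|\le4\delta|a_t|$ for $0<|t'-t|\le m$. Take $\delta$ small.

Every record $t>m$ is clean. Indeed, (16) forces $t-N$ to be matched. Then (14) and (16) give $|a_{t'}|\le2\delta\Omega_{t'}$ for $0<|t'-t|\le m$. For $t'<t$ we have $\Omega_{t'}\le2|a_t|$. For $t'>t$, induction gives $\Omega_{t'}\le|a_t|$.

Next let $t$ be clean, and normalise $|a_t|=1$. Then $b_{t-j}=p_ja_t+O(\delta)$ for $d-m\le j\le m$. Hence $\Delta_t=O(\delta)$, $|b_t|\ge1/2$, and $t$ is matched. By (14) and (16),
$$|a_{t'}|\le(2\delta\Omega_{t'}-\tfrac12)_+\qquad\text{for }0<|t'-t-N|\le m. \tag{17}$$
Inductively, $a_{t'}=0$ for $t+m<t'<t+N$, so that $\Omega_{t+N}=1/4$.

Every entry of $\omega_t$ is at most $-1/\nu+O(\delta)$. By (15), $h_{t+N}=0$ and $a_{t+N}=(Ua_t)_++O(\delta)$, whence $1/4\le|a_{t+N}|\le L+1$. Applying (17) again gives $a_{t'}=0$ for $t+N<t'\le t+N+m$. So $t+N$ is a clean record.

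Consequently, if $t_0$ is clean, then beyond time $t_0+m$ the sequence $a$ is supported on $t_0+N\mathbb N$, and $h$ vanishes at those times.

*Step 4: the locked dynamics.* Put $a^{(k)}=a_{t_0+kN}$, $x_0=0$ and
$$x_{k+1}=\theta x_k+(\tilde W-\theta J^\top)a^{(k)}.$$
The coefficient of $q^{iN}$, for $i\ge1$, is zero in $\ell$ and is $\theta^{i-1}$ in $q^{N-d}p(q)/(1-\theta q^N)$. Thus (12) gives
$$a^{(k)}=(Jx_k+\eta_k)_+\qquad(k\ge1).$$
Here $\eta_k\to0$ collects the input and the effect of the finitely many other nonzero $a_t$. Since $J^\top(Jx)_+=x$,
$$a^{(k+1)}=\Phi(a^{(k)})+O(|\eta_k|+|\eta_{k+1}|)\qquad(k\ge1). \tag{18}$$

*Step 5: conclusion.* Let $W$ be decaying. If there is a record after time $m$, then (18) and Lemma 1 give $a_t\to0$. Otherwise $4^{t/N}\Omega_t$ is eventually constant, and again $a_t\to0$. In both cases $h_t\to0$.

Write the filters in (12) as difference equations. This gives a finite-dimensional, Lipschitz, positively homogeneous state map. An arbitrary initial state has the effect of an input bounded by a multiple of $\theta^{t/2N}\le4^{-t/N}$. All orbits of the state map therefore tend to zero, and Lemma 1 proves (a).

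Let $W$ be growing, and let $v\ge0$ start an unbounded orbit. Take $\xi^h=0$. Choose $\xi^a$ on $[1,m+1]$ so that $a_1=(v,0,v,0)$ and $a_2=\dots=a_{m+1}=0$. With $C_0=0$, time $1$ is a clean record. Relations (15) and (16) hold after time $m+1$, which is all that the propagation in Step 3 uses. Now $\eta_k=0$ and $J^\top a_1=0$. Hence $a^{(k)}=\Phi^k(a_1)$, which is unbounded. ∎

### C. Synthesis of the filter

Let $E$ embed the $y$ and $c$ coordinates in the residual space, and put $Z(q)=E^\top(I-qS)^{-1}E$. Up to a transient, (7) reads
$$(r^y,r^c)=(Z-I)(u^y,u^c).$$
For a constant parameter, eliminating $u^c=Dr^c$ gives $r^y=(Z^{[M]}-I)u^y$, where
$$Z^{[M]}=Z_{yy}+\mathcal G_M,\qquad\mathcal G_M=Z_{yc}D\big(I-(Z_{cc}-I)D\big)^{-1}Z_{cy}. \tag{19}$$

From now on, rational functions have rational coefficients. Call $Z$ *admissible* if it is stable, $Z(0)=I$, $Z(\infty)=0$, and $Z+Z^*\succ I$ on the unit circle. The next lemma is a standard passive-synthesis argument, supplemented by invertibility of $S$.

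**Lemma 11.** *Given an admissible $Z$, one can compute an invertible rational $S$ with $\|S\|<1$ and $Z=E^\top(I-qS)^{-1}E$.*

*Proof.* By the minimum principle, $Z+Z^*\succ I$ on the closed disc. So $\Theta=(I-Z^{-1})/q$ is stable. On the circle,
$$I-\Theta^*\Theta=Z^{-*}(Z+Z^*-I)Z^{-1}\succ0 .$$
Apply Lemma 3 to a minimal rational realisation of $\Theta$, and change the state basis by a rational matrix close to $X^{1/2}$. This gives $\|S\|<1$ and $E^\top(I-qS)^{-1}E=(I-q\Theta)^{-1}=Z$.

By the Hautus test, $(S,E,E^\top)$ inherits minimality from the realisation of $\Theta$. Every eigenvalue of $S$ is thus a pole of $Z(1/\lambda)/\lambda$. As $Z(\infty)=0$, zero is not a pole. ∎

Fix a rational $\kappa>0$ with $16Kn_K\kappa^2\le1$.

**Lemma 12 (Selective amplification).** *Let $\zeta$ be a stable scalar function with $\zeta(0)=1$, $\zeta(\infty)=0$ and $\|\zeta-1\|\le1/8$. Let $G$ be a square matrix function with $G(\infty)=0$ and*
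$$G=-q^{K(n+2K)+1}(2-Q)^n(1-Q)^{2K}G_0, \tag{20}$$
*where $n\ge1$, $G_0$ is stable and $\|G_0\|\le\kappa^2$. One can compute an admissible $Z$ such that the inverse in (19) is bounded on $\ell_2$ for every $M$, and*
$$Z^{[K]}=\zeta I-G,\qquad\|Z^{[M]}-I\|\le\tfrac12\quad(M\ne K).$$

*Proof. Step 1: an ideal network.* Expand $(Tq^K)^n\Sigma$ into $n_K$ words of the form (9), with common total delay $\tau$. For each word and each $i\in\{1,\dots,K\}$, create a *chain* of $l$ groups of constraint coordinates, each group having the size of $y$. Within a chain, set
$$Y_{jj'}=q^{\tau_j-\tau_{j'}}I\ \ (j>j'),\qquad(Z^0_{cy})_j=\kappa q^{\tau_j+i}I,\qquad(Z^0_{yc})_j=\pm\kappa^{-1}q^{\tau-\tau_j+K+1-i}G_0,$$
with the sign of the word. All other entries of $Y$ are zero, and $Z_{cc}^0=I+Y$.

Along a chain, the residual of group $j+1$ is $q^{\tau_{j+1}-\tau_j}T$ applied to that of group $j$. The chain therefore contributes $\pm G_0q^{K+1-i}(\text{word}-q^\tau)q^i$ to $\mathcal G_M$. As the signs sum to zero, the total is
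$$\mathcal G^0_M=G_0\sum_{i=1}^Kq^{K+1-i}(Tq^K)^n\Sigma\,q^i .$$
By Lemma 7, $\mathcal G_M^0=0$ for $M\ne K$. For $M=K$ we have $T\Pi=(2-Q)\Pi$ and $\sum_iq^{-i}\Pi q^i=I$. Hence $\mathcal G^0_K=-G$.

*Step 2: perturbation and exact correction.* Let $\phi=(1-\varepsilon q^{N'})^{-1}$, and put
$$Z_{cc}=\phi(I+\gamma Y),\qquad Z_{cy}=\gamma\phi Z^0_{cy},\qquad Z_{yc}=\gamma\phi Z^0_{yc}.$$
Take $N'$ large enough for these three blocks to vanish at infinity.

The operator $YD$ is nilpotent of an order bounded independently of $M$, and $\|D\|\le2$. A Neumann series shows that the inverse in (19) is bounded for $(\gamma,\varepsilon)$ near $(1,0)$. It also shows that $\mathcal G_M\to\mathcal G_M^0$ uniformly in $M$, with explicit bounds. Fix a rational $\gamma<1$ such that $\|\mathcal G_M-\mathcal G_M^0\|\le1/8$ for all $M$ and all small $\varepsilon>0$.

The operator $\mathcal G_K$ is still time-invariant. Indeed, the $K$ families of chains have blocks $\tilde Z_{cc}$, $q^i\tilde Z_{cy}$ and $q^{-i}\tilde Z_{yc}$, with $\tilde Z$ independent of $i$. Let $\hat Y(q^K)$ be the average of $\tilde Z_{cc}(\lambda q)-I$ over the $K$-th roots of unity $\lambda$. Then $\Pi(\tilde Z_{cc}-I)\Pi=\hat Y(Q)\Pi$, and summing over $i$ gives
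$$\mathcal G_K=\tilde Z_{yc}\,(1-Q)\big(I-(1-Q)\hat Y(Q)\big)^{-1}\tilde Z_{cy}.$$
This rational function is stable, being causal and bounded on $\ell_2$, and it vanishes at $0$. It also vanishes at infinity, because $\hat Y(\infty)=-I$.

Now define $Z_{yy}=\zeta I-G-\mathcal G_K$. Then $\|Z_{yy}-I\|\le1/4$, $Z(0)=I$ and $Z(\infty)=0$. Both assertions about $Z^{[M]}$ follow.

*Step 3: positivity.* Let $|q|=1$, and take a vector $(\eta,v)$ in the $(y,c)$ coordinates. For each chain put $\hat v=\sum_jq^{-\tau_j}v_j$. If $\phi$ is replaced by $1$ in $Z_{cc}$, $Z_{cy}$ and $Z_{yc}$, the Hermitian form of $Z+Z^*-I$ is at least
$$\tfrac12\|\eta\|^2+(1-\gamma)\|v\|^2+\gamma\sum_{\rm chains}\big(\|\hat v\|^2-4\kappa\|\hat v\|\|\eta\|\big)\ \ge\ \tfrac14\|\eta\|^2+(1-\gamma)\|v\|^2 .$$
The form thus remains positive definite for a small enough, computable, rational $\varepsilon>0$. ∎

### D. The gap theorem

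Combining the preceding lemmas gives the second main result.

**Theorem 2 (Undecidable gap).** *Fix rational $\rho>0$ and $\alpha\ge0$, and an integer $K\ge1$. From a rational square matrix $W$ one can compute a program (1) satisfying Assumption 1, with two one-sided blocks and a number of two-sided blocks depending on $W$, such that:*

*(i) every $M\ne K$ is stabilising;*

*(ii) $M=K$ is stabilising if $W$ is decaying, and destabilising if $W$ is growing.*

*In particular, no algorithm distinguishes programs with $M^\star=1$ from programs with $M^\star=K+1$.*

*Proof. Construction.* Choose a rational $\theta\le\min\{\theta_0,1/32\}$ with $\theta(3+\alpha)<1$. Let $y=(\tilde h,a)$ consist of two blocks, in this order, where $\tilde h=(n_h/\theta)h$. Define
$$\psi(y)=\tfrac12(\theta^{-1}-1-\alpha)\|y\|^2+n_h^{-1}(\mathbf 1^\top\tilde h)(\mathbf 1^\top a),\qquad\zeta=\frac{1+\theta q^{N-1}}{1-\theta q^N}.$$
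The coupling in $\psi$ has norm at most one, so $\psi$ is positive definite. The function $\zeta$ meets the hypotheses of Lemma 12. Define $G$ by
$$(1-q)Gy=\Big(\frac{n_h}{\theta^2}\,\frac{q^N}{1-\theta q^{2N}}\,\omega,\ \ \frac1\theta\,\frac{q^N}{1-\theta q^N}\,Ub\Big).$$

The maps $a\mapsto q^N\omega$ and $a\mapsto q^Nb$ are polynomials divisible by $q^{m+1}p(q)$. Their degrees are at most $N+m$ and $N$, respectively. Hence $G$ is stable, $G(\infty)=0$, and on the unit circle
$$\|G(q)\|\le C\,m^{3/2}|1-Q|^{2K+5},$$
with $C$ independent of $m$.

Take $m=K(n+2K)$. Then $G$ has the form (20) with $G_0$ stable. Since $|2-Q|^2=1+2|1-Q|^2$ on the circle,
$$\|G_0\|\le C\,m^{3/2}\sup_{x\ge0}x^{5/2}(1+2x)^{-n/2}=O(1/n).$$
Choose $n$ so that $\|G_0\|\le\kappa^2$ and $m\ge2d$. This is legitimate because $\theta$ does not depend on $m$. Lemma 12 now provides $Z$.

Append further constraint coordinates, labelled $e$, with
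$$Z_{ee}=\phi I,\qquad Z_{ye}=\varepsilon\phi\,(qI,\dots,q^{m+1}I),\qquad\phi=(1-\varepsilon Q^{m+2})^{-1},$$
and with all other new entries zero. For small rational $\varepsilon>0$, this preserves admissibility and the bounded inverse in (19). It leaves every $Z^{[M]}$ unchanged. Lemmas 11 and 6 then yield a rational program (6).

*Dynamics.* Minimising over the two one-sided blocks gives
$$y=\Big(\theta\big[(1+\alpha)qy-(Z^{[M]}-I)(1-q)y-\mathcal Ky\big]+\xi\Big)_+, \tag{21}$$
where $\mathcal Ky=n_h^{-1}(\mathbf 1\mathbf 1^\top qa,\ \mathbf 1\mathbf 1^\top\tilde h)$. For a constant parameter, $\xi$ comes from the transient and lies in $\ell_2$. If $y\in\ell_2$, then the bounded inverse in (19) and $\|S\|<1$ give $r\in\ell_2$, so $e_k\to0$.

For $M\ne K$, the causal linear operator acting on $y$ in (21) has norm at most $\theta(3+\alpha)<1$. Taking norms over finite time intervals shows that $y\in\ell_2$. This proves (i).

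For $M=K$, the identity
$$(1+\alpha)q-(\zeta-1)(1-q)=\ell(q)$$
turns (21) into exactly (12), after rescaling $\tilde h$. If $W$ is decaying, Lemma 10(a) gives $y\in\ell_2$.

If $W$ is growing, start from $e_0=0$. Let $u^e$ be $\phi^{-1}$ applied to an impulse at time $0$. This sequence is produced by the parameter increments
$$\sigma^e=D(\phi-1)u^e-u^e,$$
which are supported on finitely many multiples of $K$. Through $Z_{ye}$, the impulse can generate any input $\xi$ supported in $[1,m+1]$. Choose the input of Lemma 10(b). After the last parameter change, the error follows an unbounded orbit of $F_K$. This proves (ii).

The final assertion follows from Lemma 9. ∎

For the fixed $\rho$ and $\alpha$, call an algorithm a *tuning rule* if it returns an integer $\hat M\ge M^\star$ on every program (1) satisfying Assumption 1. Lemma 4 shows that tuning rules exist.

**Corollary 1 (Unbounded conservatism).** *For every tuning rule and every $K$, there is a program on which all sweep counts are stabilising but the rule returns $\hat M>K$. Hence no tuning rule satisfies $\hat M\le f(M^\star)$, for any function $f$.*

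*Proof.* Otherwise, on the programs of Theorem 2, the rule would return $\hat M\le K$ for decaying $W$ and $\hat M\ge K+1$ for growing $W$. This contradicts Lemma 9. ∎

## VII. Conclusion

For a fixed penalty and proximal weight, the guarantee that all sufficiently large sweep counts are stabilising is the only general restriction on the set of stabilising counts. Any finite set of counts can fail, already for strongly convex quadratic programs with three blocks. A safe threshold can be computed, but over convex quadratic programs with bounds it cannot be kept within any function of the true one.

The constructed programs depend on $\rho$ and $\alpha$, have coupled objectives, and are not claimed to arise from an optimal control problem. Theorem 2 also uses weakly active bounds and an unrestricted number of blocks. Whether its gap persists with three blocks is not settled here.
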